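# The Minimax Regret of Federated Linear Bandits with Arbitrary Parameter Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated bandits usually declare each parameter to be either global or local. We ask what regret is achievable when the clients overlap in an arbitrary linear way: client $i$ has features in a known subspace $U_i\subseteq\mathbb R^D$ and is active with frequency $p_i$. The answer is determined by the Harder–Narasimhan slopes $\mu_1,\dots,\mu_D$ of this weighted family of subspaces. For every family and all long horizons, the minimax regret is $\sqrt T\sum_j\sqrt{\mu_j}$ up to a factor $O(\sqrt{\log T})$. If the clients have a feature in common and each has at least two, it is $\Theta(\sqrt{T\log T}\sum_j\sqrt{\mu_j})$ with universal constants. The upper bound holds at every horizon, for adversarial contexts and arrivals. It is attained by an asynchronous algorithm that does not know the frequencies and whose communication is logarithmic in $T$.

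## 1 Introduction

Federated linear bandits model devices that make decisions locally and occasionally exchange statistics through a server. Li and Wang (2022) brought two features of such systems into one model: clients are active at unequal rates, and they solve different problems. Their clients share $d_g$ global parameters, and client $i$ has $d_i$ more of its own. If client $i$ is active in $n_i$ of the $T$ rounds, their regret bound under a regularity condition on the contexts is
$$\tilde O\Big(d_g\sqrt T+\sum_i d_i\sqrt{n_i}\Big).\tag{1}$$

Eq. (1) charges each parameter the square root of the number of rounds in which it is used. We ask whether this is a general law. Clients may share some parameters by region and others by device type, or each client's preference may be a known mixture of a few unknown prototypes. *Given any linear sharing pattern and any client frequencies, what is the optimal regret?*

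There are three difficulties. First, the number of rounds in which a parameter is used has no evident meaning in general. Three clients whose features span three different lines in a plane share nothing pairwise, yet the parameters of any two determine that of the third. Second, a single confidence radius or exploration rate makes heavily used directions pay for the many rarely used ones. Third, asynchronous uploads give the server a data-dependent subset of the observations, to which martingale bounds do not directly apply (He et al., 2022).

We resolve the first difficulty with a rent-or-buy problem over subspaces. Its solution assigns an effective number of rounds, called a *slope*, to each of the $D$ dimensions. Which directions behave as global then depends on the traffic as well as on the model. For the second, we explore with nested log-determinant barriers that follow the current slopes, and use the learner's own randomization to shield frequent directions from errors in rare ones. For the third, we add a residual test to the upload rule and analyze the server's estimate path by path. We then prove a matching lower bound for each individual sharing pattern.

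## 2 Related Works

With a common $d$-dimensional parameter, $\tilde O(d\sqrt T)$ regret is attainable centrally (Abbasi-Yadkori et al., 2011), synchronously (Wang et al., 2020) and asynchronously (Li and Wang, 2022; He et al., 2022). Li et al. (2019) proved the lower bound $\Omega(d\sqrt{T\log T})$. Jin (2026) determined the dependence on the number of arms under adaptive contexts; we leave that number unrestricted. Other heterogeneous models have arm-specific parameters (Das and Sinha, 2024), an unknown shared representation (Yang et al., 2022), or parameters drawn from a population (Huang et al., 2025). Known mixtures of parameters, as in Wu et al. (2016), are a special case of our model.

Apart from Eq. (1), the closest result is due to Foster et al. (2020), who extended the reduction of Foster and Rakhlin (2020) with a log-determinant barrier. Applied to the pooled data, it gives $\tilde O(\sqrt{DkT})$ regret when the action sets have average dimension $k$. We show that this rate is tight when all slopes are equal, and can be polynomially loose otherwise. To our knowledge, no earlier work determines the regret of a general sharing pattern.

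Several of our tools are borrowed. The barrier is that of Foster et al., and the upload buffers follow Li and Wang. Removing a nuisance term through randomized actions is due to Greenewald et al. (2017) and Krishnamurthy et al. (2018). Square roots of feature frequencies appear in full-information learning (Duchi et al., 2011). The filtration is the analogue for subspaces of that of Harder and Narasimhan (1975). It is also analogous to the principal partition (Fujishige, 1980), which Hathcock et al. (2024) use in online allocation. The lower bound combines product action sets (Dani et al., 2008), Gaussian priors (Rusmevichientong and Tsitsiklis, 2010), the growing scales of Li et al. (2019), and the change of basis behind Brascamp–Lieb inequalities (Forster, 2002; Bennett et al., 2008; Garg et al., 2018).

## 3 Methodology

We state the model, define the slopes, and then present the algorithm and the lower bound. All proofs are in the appendix.

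### 3.1 Problem Formulation

There are $N$ clients, a server, and an unknown $\theta\in\mathbb R^D$. Client $i$ has a known nonzero subspace $U_i\subseteq\mathbb R^D$. In round $t\in[T]$, the environment selects a client $i_t$ and a finite arm set $\mathcal A_t\subset U_{i_t}$. Both may depend on $\theta$ and on the entire past. The client chooses $x_t\in\mathcal A_t$ and observes $y_t=x_t^\top\theta+\eta_t$.

Let $\mathcal G_t$ be the $\sigma$-algebra of everything up to and including $(i_t,\mathcal A_t)$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$.

**Assumption 1 (Boundedness).** We have $\|\theta\|\le B$ for a known $B\ge1$. Every arm satisfies $\|x\|\le1$ and $|x^\top\theta|\le1$. Given $\mathcal G_t$ and $x_t$, the noise has mean zero and variance at most one.

The regret is $R_T=\sum_t r_t$, where $r_t=\max_{x\in\mathcal A_t}(x-x_t)^\top\theta$. The communication cost $C_T$ is the number of messages between the clients and the server. As in Li and Wang (2022), only the active client uploads, the server may send to any client, and messages arrive before the next round. We write $n_i(t)$ for the number of rounds $s\le t$ with $i_s=i$.

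Homogeneous clients correspond to $U_i=\mathbb R^D$. In the model of Eq. (1), $U_i$ is spanned by the global coordinates and the local coordinates of client $i$. After rescaling by a constant, that model has $B=\sqrt{N+1}$.

### 3.2 Slopes of a Sharing Pattern

Fix counts $n\in\mathbb R_{\ge0}^N$ and a price $\lambda>0$. Suppose the system buys a subspace $W$ for $\lambda$ per dimension. In every round, it then pays one unit for each dimension of the active client that $W$ does not cover. The total cost and its minimum are
$$F_{n,\lambda}(W)=\lambda\dim W+\sum_i n_i\,c_i(W),\qquad h_n(\lambda)=\min_W F_{n,\lambda}(W),$$
where $c_i(W)=\dim U_i-\dim(U_i\cap W)$.

**Lemma 1 (Slopes).**

(a) $F_{n,\lambda}$ has a largest minimizer $W_n(\lambda)$. If $n\le n'$ and $\lambda\ge\lambda'$, then $W_n(\lambda)\subseteq W_{n'}(\lambda')$.

(b) $U_i\subseteq W_n(\lambda)$ if $\lambda\le n_i$, and $W_n(\lambda)=\{0\}$ if $\lambda>\sum_i n_i$.

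(c) There are unique numbers $\mu_1\ge\dots\ge\mu_D\ge0$, the slopes of $n$, with $\dim W_n(\lambda)=\#\{j:\mu_j\ge\lambda\}$. They satisfy $h_n(\lambda)=\sum_j\min(\mu_j,\lambda)$ and $\sum_j\mu_j=\sum_i n_i\dim U_i$.

(d) The function
$$\Psi(n):=\sum_{j}\sqrt{\mu_j}=\frac14\int_0^\infty\frac{h_n(\lambda)}{\lambda^{3/2}}\,d\lambda=\frac12\int_0^\infty\frac{\dim W_n(\lambda)}{\lambda^{1/2}}\,d\lambda\tag{2}$$
is nondecreasing and concave, and $\Psi(an)=\sqrt a\,\Psi(n)$ for $a>0$.

(e) For every arrival sequence, $\sum_{t\le T}c_{i_t}\big(W_{n(t)}(\lambda)\big)\le h_{n(T)}(\lambda)$.

The chain $W_n(\cdot)$ is the Harder–Narasimhan filtration. Part (e) is what allows the algorithm to follow it without knowing future traffic.

### 3.3 Asynchronous Learning with Arbitrary Sharing

Let $\bar n_i(t)$ be $n_i(t)$ rounded up to a power of two, with zero left unchanged. Set
$$L=\log(1+2B^2T^2),\qquad \alpha=\frac1{18},\qquad \psi_t=\max\{\sqrt T,\Psi(\bar n(t))\},\qquad \gamma_t=\frac{\psi_t}{D\sqrt L}.$$
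All clients hold the pair $(\bar V,\bar\theta)$ most recently sent by the server. Its value at the start of round $t$ is $(\bar V_t,\bar\theta_t)$.

**Arm selection.** Let $X=\operatorname{span}\mathcal A_t$. As $\lambda$ decreases, $X\cap W_{\bar n(t)}(\lambda)$ runs through a chain $\{0\}=X_0\subsetneq\dots\subsetneq X_m=X$. For $\ell\ge1$, let $\nu_\ell$ be the largest price at which it equals $X_\ell$, and put $\nu_0=\infty$. By Lemma 1, $2T\ge\nu_1>\dots>\nu_m\ge1$.

For $0\le\ell<m$, let $\beta_\ell=\sqrt{L/\nu_{\ell+1}}-\sqrt{L/\nu_\ell}$, and let the columns of $O_\ell$ be an orthonormal basis of $X\cap X_\ell^\perp$. For a distribution $q$ on $\mathcal A_t$, write $\Sigma(q)=\mathbb E_{x\sim q}[xx^\top]$. The client samples its arm from a solution of the concave program
$$q_t\in\arg\max_q\ \mathbb E_{x\sim q}[x^\top\bar\theta_t]+\sum_{\ell<m}\beta_\ell\log\det\big(O_\ell^\top\Sigma(q)O_\ell\big).\tag{3}$$

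**Local statistics.** Let $\Sigma_t=\Sigma(q_t)$, and let $^+$ denote the pseudoinverse. The client computes
$$S_t=\Big(\sum_{\ell<m}\beta_\ell\,O_\ell(O_\ell^\top\Sigma_tO_\ell)^{-1}O_\ell^\top\Big)^{+},\qquad \omega_t=\frac{\alpha}{\max\{\alpha,\operatorname{tr}(\bar V_t^{-1}S_t)\}},$$
$$M_t=\omega_tS_t,\qquad b_t=y_tM_t\Sigma_t^+x_t,\qquad \rho_t=b_t-M_t\bar\theta_t.\tag{4}$$
The pair $(M_t,b_t)$ replaces the usual $(x_tx_t^\top,y_tx_t)$. It splits $x_t$ into components that are orthogonal in $L^2(q_t)$, and weights each by the square root of its slope. Client $i$ accumulates $M_t,b_t,\rho_t$ in buffers $\Delta V_i,\Delta b_i,\Delta\rho_i$.

**Communication.** The server stores the uploaded totals $(V_g,b_g)$. The two triggering events are
$$\text{upload:}\quad \operatorname{tr}(\bar V^{-1}\Delta V_i)>\frac\alpha N\quad\text{or}\quad\|\Delta\rho_i\|^2_{\bar V^{-1}}>\frac{\gamma_t}{N^2},\tag{5}$$
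$$\text{download:}\quad \operatorname{tr}\big(\bar V^{-1}(V_g-\bar V)\big)>\alpha.\tag{6}$$

> **Algorithm 1: Async-LinHN**
>
> Initialize $\bar V=V_g=B^{-2}I$ and $\bar\theta=b_g=0$, with all buffers zero. For $t=1,\dots,T$:
>
> 1. Client $i=i_t$ increments its count. If $\bar n_i$ changes, the client reports it and the server forwards it to the others.
> 2. The client draws $x_t\sim q_t$ from Eq. (3) and observes $y_t$.
> 3. It adds the statistics of Eq. (4) to its buffers.
> 4. If Eq. (5) holds, it uploads $(\Delta V_i,\Delta b_i)$ and clears all three buffers. The server adds the upload to $(V_g,b_g)$.
> 5. If Eq. (6) holds, the server sets $\bar V=V_g$ and $\bar\theta=V_g^{-1}b_g$, and broadcasts them.

The analysis has three terms: an exploration cost, a variance cost and an estimation error,
$$\kappa_t=\operatorname{tr}(S_t^+\Sigma_t),\qquad \chi_t=\omega_t\operatorname{tr}(\bar V_t^{-1}S_t\Sigma_t^+S_t),\qquad \varepsilon_t=\bar\theta_t-\theta.$$

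**Lemma 2 (Instantaneous regret).** We have $\mathbb E_tb_t=M_t\theta$ and $\mathbb E_t\|b_t\|^2_{\bar V_t^{-1}}\le2\chi_t$. Moreover,
$$\mathbb E_tr_t\le2\kappa_t+36\chi_t+\tfrac12\|\varepsilon_t\|_{M_t}^2.$$

**Lemma 3 (Exploration and variance).** On every sample path, and for every $\tau\le T$,
$$\sum_{t\le T}\kappa_t\le2\sqrt L\,\Psi(n(T)),\qquad\sum_{t\le\tau}\chi_t\le3\sqrt L\,\psi_\tau.$$

These two bounds come from the two integrals in Eq. (2).

**Lemma 4 (Estimation error).** If $\tau\in\{0,\dots,T\}$ is a random time with $\{t\le\tau\}\in\mathcal G_t$ for all $t$, then
$$\mathbb E\sum_{t\le\tau}\|\varepsilon_t\|_{M_t}^2\le160\sqrt L\,\mathbb E\psi_\tau.$$

**Theorem 5 (Regret and communication).** Under Assumption 1, Async-LinHN satisfies
$$\mathbb ER_T\le270\sqrt L\;\mathbb E\Psi(n(T)),\qquad \mathbb EC_T=O\big(N^2DL\log(2D)\big).$$

### 3.4 Regret Lower Bound

Now let the clients arrive independently from a distribution $p$ with positive entries. Let $R_T^*(p)$ be the minimax expected regret under Assumption 1, over all policies that know $p$ and communicate freely.

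**Theorem 6 (Lower bound).** There is a universal $c>0$ such that, for all $U_1,\dots,U_N$ and $p$, and all sufficiently large $T$,
$$R_T^*(p)\ge c\,\Psi(p)\sqrt T.$$
If $\bigcap_iU_i\ne\{0\}$ and every $\dim U_i\ge2$, then $R_T^*(p)\ge c\,\Psi(p)\sqrt{T\log T}$.

The hard instances have Gaussian noise, and their arm sets do not react to the learner. The required horizon depends on $p$ and on the subspaces, including the angles between them.

By Lemma 1(d), $\mathbb E\Psi(n(T))\le\Psi(Tp)=\sqrt T\,\Psi(p)$. The two theorems therefore answer our question.

**Corollary 7 (Minimax regret).** There are universal constants $c,C>0$ such that, for every sharing pattern, every $p$ and $B$, and all sufficiently large $T$,
$$c\,\Psi(p)\sqrt T\le R_T^*(p)\le C\,\Psi(p)\sqrt{T\log T}.$$
Under the additional condition of Theorem 6, the upper bound is tight up to a universal constant.

## 4 Case Studies

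We evaluate $\Psi$ analytically on two families and compare it with earlier bounds. No numerical experiments are reported.

### 4.1 Shared Coordinates

**Proposition 8.** Suppose each $U_i$ is spanned by coordinate vectors. Let $T_j$ be the sum of $n_i$ over the clients that use coordinate $j$. Then the slopes are $T_1,\dots,T_D$ in some order, and $\Psi(n)=\sum_j\sqrt{T_j}$.

The reading of Eq. (1) in the introduction is thus the optimal law for all hierarchies and overlapping groups, with no regularity of the contexts.

The regret bound does not involve $N$, so we may create one client for every nonempty set of coordinates. This gives a result for the ordinary linear bandit: regret $O(\sqrt L\,\mathbb E\sum_j\sqrt{T_j})$, where $T_j$ counts the rounds in which some arm has a nonzero $j$-th feature.

### 4.2 Mixtures of Prototypes

Let $\theta$ consist of $m\le N$ prototypes in $\mathbb R^d$. Client $i$'s parameter is their combination with known weights $w_i\in\mathbb R^m$, so $U_i=w_i\otimes\mathbb R^d$. Assume that any $m$ of the $w_i$ are linearly independent. For $m\ge2$, no two clients have a common feature.

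**Proposition 9.** In this model, $h_n(\lambda)=d\min\{m\lambda,\sum_i\min(n_i,\lambda)\}$. Order $n_1\ge\dots\ge n_N$, and let $r\ge0$ be least with $(m-r)n_{r+1}\le\sum_{i>r}n_i$. Then
$$\Psi(n)=d\Big(\sum_{i\le r}\sqrt{n_i}+\sqrt{(m-r)\textstyle\sum_{i>r}n_i}\Big).$$

The $r$ busiest clients are charged as if they learned alone, and the others split the remaining $m-r$ prototypes evenly. For fixed $m$, the dividing line depends only on the traffic.

### 4.3 Comparison with Earlier Bounds

The most favorable use of Eq. (1) declares some subspace $W$ global and treats the rest as local. Even granting its assumptions, the coefficient of $\sqrt T$ is then
$$\min_W\Big\{\dim W+\sum_i c_i(W)\sqrt{p_i}\Big\}=h_{\sqrt p}(1).$$
This includes both independent learning and LinUCB on the pooled data. The coefficient for Foster et al. (2020) is $(D\sum_j\mu_j)^{1/2}$, which is at least $\Psi(p)$ by Cauchy–Schwarz. Both are polynomially loose in the following examples.

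- **Crossed effects.** Equally active clients form a $d^2\times d^2$ grid. There are $d$ global features, one feature per row and one per column.
- **Skewed prototypes.** In Section 4.2, take $N=m^2$ and $p_i\propto i^{-3/2}$. Then $h_p(\lambda)\asymp d\min\{m\lambda,\lambda^{1/3},1\}$.

**Table 1.** Regret divided by $\sqrt T$, omitting constants and logarithms.

| Pattern | Best use of Eq. (1) | Foster et al. (2020) | Minimax, $\Psi(p)$ |
|---|---|---|---|
| Crossed effects | $d^2$ | $d^{3/2}$ | $d$ |
| Skewed prototypes | $d\,m^{1/2}$ | $d\,m^{1/2}$ | $d\,m^{1/4}$ |

## 5 Conclusion

For any linear sharing pattern, each dimension costs the square root of its Harder–Narasimhan slope, and one asynchronous algorithm attains this rate without knowing the traffic.

Three points remain open. The lower bound is asymptotic in $T$. A factor $\sqrt{\log T}$ is unresolved when the additional condition of Theorem 6 fails. Finally, our message count scales with the total dimension $D$, whereas the two-level protocol of Li and Wang (2022) scales with $d_g$. We do not claim that our communication cost is optimal.

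## Appendix A. Notations and Technical Lemmas

We write $\|x\|_V^2=x^\top Vx$, and $P_Z$ for the orthogonal projector onto $Z$. Note that $L\ge1$. Both lemmas in this section are known, and we include proofs of the forms we use.

**Lemma 10 (Log-determinant potential).** Let $Y_1,\dots,Y_\tau\succeq0$ have ranges in a subspace $W$, with $\sum_tY_t\preceq2T^2I$. Put $H_t=B^{-2}I+\sum_{s\le t}Y_s$. Then
$$\sum_t\operatorname{tr}(H_t^{-1}Y_t)\le\log\det(B^2H_\tau)\le L\dim W.$$

*Proof.* Concavity of $\log\det$ gives $\operatorname{tr}(H_t^{-1}Y_t)\le\log\det H_t-\log\det H_{t-1}$. At most $\dim W$ eigenvalues of $B^2H_\tau$ differ from one, and each is at most $e^L$. ∎

**Lemma 11 (Scaling; cf. Bennett et al., 2008; Garg et al., 2018).** Let $Z_i\subseteq\mathbb R^m$ be subspaces and let $p_i,\lambda>0$. Suppose that $\sum_ip_i\dim(Z_i\cap Y)\le\lambda\dim Y$ for every subspace $Y$, with equality for $Y=\mathbb R^m$. Then some invertible $\Gamma$ satisfies $\sum_ip_iP_{\Gamma Z_i}\preceq2\lambda I$.

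*Proof.* Discard zero subspaces, let $O_i$ be a basis matrix of $Z_i$, and set
$$f(\Gamma)=\sum_ip_i\log\det(O_i^\top\Gamma^\top\Gamma O_i)-\lambda\log\det(\Gamma^\top\Gamma).$$
We first show that $f$ is bounded below.

Fix an orthogonal matrix $R_0$. Scan the rows of $R_0^\top O_i$ from the top, keeping each row that is independent of the earlier ones. Let $I_i$ index the kept rows. If $Y_j$ is the span of the last $m-j$ columns of $R_0$, then $|I_i\cap[j]|=\dim Z_i-\dim(Z_i\cap Y_j)$. Hence $\sum_ip_i|I_i\cap[j]|\ge\lambda j$, with equality at $j=m$.

Write $\Gamma^\top\Gamma=R\operatorname{diag}(s)R^\top$ with $R$ orthogonal and $s_1\ge\dots\ge s_m>0$. Summation by parts gives
$$\sum_ip_i\sum_{j\in I_i}\log s_j\ge\lambda\sum_j\log s_j.$$
Keeping only the term $I_i$ in the Cauchy–Binet formula therefore yields
$$f(\Gamma)\ge\sum_ip_i\log\Big[\det\big((R^\top O_i)_{I_i}\big)^2\Big].$$
The right side is bounded below for $R$ near $R_0$. Compactness of the orthogonal group gives a global lower bound.

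The function $f(\Gamma)+\lambda\log(\|\Gamma\|_F^2\|\Gamma^{-1}\|_F^2)$ is scale invariant and has compact sublevel sets on $\{\|\Gamma\|_F=1\}$. It therefore has a minimizer $\Gamma$. For a unit vector $u$, differentiate along $e^{suu^\top}\Gamma$ at $s=0$. The derivative of $f$ is $2u^\top(\sum_ip_iP_{\Gamma Z_i})u-2\lambda$, and that of the second term is at least $-2\lambda$. Their sum is zero, which proves the claim. ∎

## Appendix B. Proof of Lemma 1

(a) This is the argument of Topkis (1978). Dimension is modular, and $(U\cap W)+(U\cap W')\subseteq U\cap(W+W')$. Hence $F=F_{n,\lambda}$ satisfies
$$F(W+W')+F(W\cap W')\le F(W)+F(W').$$
It takes finitely many values and its minimizers are closed under sums, so a largest one exists.

Let $F'=F_{n',\lambda'}$, and let $W,W'$ be the largest minimizers of $F,F'$. The difference $F'-F$ is nonincreasing under inclusion, so
$$F'(W+W')-F'(W')\le F'(W)-F'(W\cap W')\le F(W)-F(W\cap W')\le0.$$
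Thus $W+W'$ minimizes $F'$, and $W\subseteq W'$.

(b) Replacing $W$ by $W+U_i$ costs $\lambda c_i(W)$ and saves at least $n_ic_i(W)$. This gives the first claim. The second follows from $F(W)-F(\{0\})\ge(\lambda-\sum_in_i)\dim W$.

(c) The function $h_n$ is a minimum of finitely many affine functions of $\lambda$. Its left derivative is the largest coefficient of $\lambda$ among those attaining the minimum, namely $\dim W_n(\lambda)$. This is a nonincreasing, left-continuous, integer-valued function that eventually vanishes, which defines the $\mu_j$. Since $0\le h_n(\lambda)\le\lambda D$, integrating from zero gives the formula for $h_n$. Taking $\lambda$ large gives the sum of the slopes.

(d) For $\mu\ge0$,
$$\int_0^\infty\lambda^{-3/2}\min(\mu,\lambda)\,d\lambda=4\sqrt\mu,\qquad\int_0^\mu\lambda^{-1/2}d\lambda=2\sqrt\mu.$$
This proves Eq. (2). The other claims hold because $h_n(\lambda)$ is nondecreasing and concave in $n$, and $h_{an}(a\lambda)=a\,h_n(\lambda)$.

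(e) With $W=W_{n(t)}(\lambda)$,
$$h_{n(t)}(\lambda)=F_{n(t-1),\lambda}(W)+c_{i_t}(W)\ge h_{n(t-1)}(\lambda)+c_{i_t}(W).$$
Sum over $t$. ∎

## Appendix C. Proof of Lemma 2

The case $X=\{0\}$ is trivial. Otherwise, regard $\Sigma_t$ and $S_t$ as operators on $X$. The objective in Eq. (3) is upper semicontinuous and finite at the uniform distribution. It equals $-\infty$ when $\Sigma(q)$ is singular on $X$, because $\beta_0>0$. So $q_t$ exists, and $A=\Sigma_t^{1/2}$ is invertible on $X$.

Let $P_\ell$ project onto the orthogonal complement of $A^{-1}X_{\ell-1}$ in $A^{-1}X_\ell$, and put
$$G=\sum_{\ell=1}^m\sqrt{\nu_\ell/L}\;P_\ell.$$
The columns of $AO_\ell$ span the orthogonal complement of $A^{-1}X_\ell$ in $X$. Hence
$$AO_\ell(O_\ell^\top\Sigma_tO_\ell)^{-1}O_\ell^\top A=\sum_{k>\ell}P_k.$$
Multiplying by $\beta_\ell$ and summing gives $AS_t^+A=G^{-1}$. Therefore
$$S_t=AGA,\qquad S_t\Sigma_t^+S_t=AG^2A,\qquad\kappa_t=\operatorname{tr}G^{-1}.\tag{7}$$

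The first two claims follow from $\mathbb E_t[y_tx_t]=\Sigma_t\theta$, $\mathbb E[y_t^2\mid\mathcal G_t,x_t]\le2$ and $\omega_t\le1$.

Let $x_*$ be an optimal arm. The derivative of the objective at $q_t$ toward the point mass at $x_*$ is nonpositive. That is,
$$x_*^\top\bar\theta_t-\mathbb E_t[x_t^\top\bar\theta_t]\le\kappa_t-\|x_*\|_{S_t^+}^2.$$
Every $x\in X$ satisfies $|x^\top\varepsilon_t|\le\|x\|^2_{S_t^+}+\frac14\|\varepsilon_t\|^2_{S_t}$. Apply this to $x_*$ and to $x_t$, and use $\mathbb E_t\|x_t\|_{S_t^+}^2=\kappa_t$, to obtain
$$\mathbb E_tr_t\le2\kappa_t+\tfrac12\|\varepsilon_t\|^2_{S_t}.$$
This settles the case $\omega_t=1$.

Suppose $\omega_t<1$. If $G$ has an eigenvalue below one, then $\kappa_t>1$. Otherwise $G^2\succeq G$, and $\chi_t\ge\omega_t\operatorname{tr}(\bar V_t^{-1}S_t)=\alpha$. In both cases $r_t\le2\le2\kappa_t+36\chi_t$. ∎

## Appendix D. Proof of Lemma 3

**Consequences of the protocol.** Let $V_t=B^{-2}I+\sum_{s\le t}M_s$. Both $\bar V_t$ and $\gamma_t$ are nondecreasing. So at the start of round $t$, Eq. (5) fails for every client and Eq. (6) fails for the server. Also $\operatorname{tr}(\bar V_t^{-1}M_t)\le\alpha$.

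Taking $V_g$ and the buffers at that moment, we have $V_t=V_g+\sum_i\Delta V_i+M_t$. Consequently
$$\operatorname{tr}\big(\bar V_t^{-1}(V_t-\bar V_t)\big)\le3\alpha,\qquad 0\preceq V_t-\bar V_t\preceq\tfrac16\bar V_t,\qquad\Big\|\sum_i\Delta\rho_i\Big\|^2_{\bar V_t^{-1}}\le\gamma_t.\tag{8}$$

By Eq. (7), $\operatorname{tr}M_t\le\sqrt{2T}$, so $\sum_tM_t\preceq2T^2I$. Each broadcast raises $\log\det\bar V$ by at least $\log(1+\alpha)\ge1/19$. By Lemma 10 there are at most $19DL$ broadcasts. They divide the rounds into at most $20DL$ *epochs*.

**Exploration cost.** Define $\Sigma_t(\lambda)=A\big(\sum_{\ell:\nu_\ell\ge\lambda}P_\ell\big)A$, whose range is $X\cap W_{\bar n(t)}(\lambda)$. By Eq. (7),
$$\kappa_t=\frac{\sqrt L}2\int_0^\infty\lambda^{-3/2}\big(\dim X-\operatorname{rank}\Sigma_t(\lambda)\big)\,d\lambda.$$
Since $X\subseteq U_{i_t}$ and $W_{\bar n(t)}(\lambda)\supseteq W_{n(t)}(\lambda)$, the term in parentheses is at most $c_{i_t}(W_{n(t)}(\lambda))$. Lemma 1(e) and Eq. (2) give the first bound.

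**Variance cost.** Fix $\lambda$ and put $Y_t=\omega_t\sqrt{\lambda/L}\,\Sigma_t(\lambda)$. Then $Y_t\preceq M_t$, so Eq. (8) gives
$$\tfrac76\bar V_t\succeq V_t\succeq B^{-2}I+\sum_{s\le t}Y_s.$$
For $t\le\tau$, the range of $Y_t$ lies in $W_{\bar n(\tau)}(\lambda)$. By Lemma 10,
$$\sum_{t\le\tau}\omega_t\operatorname{tr}\big(\bar V_t^{-1}\Sigma_t(\lambda)\big)\le\tfrac76L^{3/2}\lambda^{-1/2}\dim W_{\bar n(\tau)}(\lambda).$$
Finally, $AG^2A=L^{-1}\int_0^\infty\Sigma_t(\lambda)\,d\lambda$. Integrating and using Eq. (2) gives $\sum_{t\le\tau}\chi_t\le\frac73\sqrt L\,\Psi(\bar n(\tau))$. ∎

## Appendix E. Proof of Lemma 4

Only rounds $t\le\tau$ are considered. Put
$$\xi_t=b_t-M_t\theta,\qquad \mathcal E=\mathbb E\sum_{t\le\tau}\|\varepsilon_t\|_{M_t}^2,$$
so that $\rho_t=\xi_t-M_t\varepsilon_t$. By Eq. (7), $\mathbb E_t\|b_t\|^2\le4T$. Thus $\xi_t$ and $\varepsilon_t$ are square integrable, and $\mathcal E<\infty$.

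**Sums over blocks.** Partition the rounds into blocks $I$, each contained in one epoch. Assume that, for $s<t$, the event that $s$ and $t$ share a block belongs to $\mathcal G_t$. Write $\bar V_I$ for the value of $\bar V_t$ on $I$. Since $\mathbb E_t\xi_t=0$, cross terms have mean zero, and Lemmas 2 and 3 give
$$\mathbb E\sum_I\Big\|\sum_{t\in I}\xi_t\Big\|^2_{\bar V_I^{-1}}=\mathbb E\sum_t\|\xi_t\|^2_{\bar V_t^{-1}}\le6\sqrt L\,\mathbb E\psi_\tau.\tag{9}$$
On a block, $\varepsilon_t$ is constant and $\sum_{t\in I}M_t\preceq\bar V_I/6$ by Eq. (8). Hence
$$\Big\|\sum_{t\in I}M_t\varepsilon_t\Big\|^2_{\bar V_I^{-1}}\le\frac16\sum_{t\in I}\|\varepsilon_t\|_{M_t}^2.\tag{10}$$

**A pathwise inequality.** We apply the be-the-leader argument (Kalai and Vempala, 2005) in the order in which data reach the server. Let $I_1,\dots,I_K$ be the epochs. For $k<K$, let $J_k$ be the set of rounds whose data are uploaded during $I_k$. Let $J_K$ contain all remaining rounds. Define
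$$f_t(u)=u^\top M_tu-2b_t^\top u,\qquad\mathcal L_k(u)=B^{-2}\|u\|^2+\sum_{t\in J_1\cup\dots\cup J_k}f_t(u).$$
Let $u_k$ minimize $\mathcal L_k$, and put $\delta_k=u_k-u_{k-1}$.

During $I_k$ the clients use $\bar\theta_t=u_{k-1}$, and $\mathcal L_{k-1}$ has Hessian $2\bar V_{I_k}$. Therefore
$$\mathcal L_k(u_k)-\mathcal L_{k-1}(u_{k-1})=\sum_{t\in J_k}f_t(u_k)+\|\delta_k\|^2_{\bar V_{I_k}}.$$
Summing over $k$ and using $\mathcal L_K(u_K)\le\mathcal L_K(\theta)$ gives
$$\sum_k\sum_{t\in J_k}f_t(u_k)\le1+\sum_tf_t(\theta)-\sum_k\|\delta_k\|^2_{\bar V_{I_k}}.$$

If $t\in I_j\cap J_k$, then $j\le k$. Since $\nabla f_t(\bar\theta_t)=-2\rho_t$, convexity gives
$$f_t(\bar\theta_t)-f_t(u_k)\le2\rho_t^\top(\delta_j+\dots+\delta_k).$$
In the sum over $t$, the coefficient of $2\delta_k$ is $g_k=\zeta_k+\sum_{t\in I_k}\rho_t$, where $\zeta_k$ is the value of $\sum_i\Delta\rho_i$ at the start of $I_k$. Combining the last two displays,
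$$\sum_t\big(f_t(\bar\theta_t)-f_t(\theta)\big)\le1+\sum_k\big(2g_k^\top\delta_k-\|\delta_k\|^2_{\bar V_{I_k}}\big)\le1+\sum_k\|g_k\|^2_{\bar V_{I_k}^{-1}}.$$

**Expectations.** Since $\mathbb E_tb_t=M_t\theta$, the left side has expectation $\mathcal E$. By Eq. (8),
$$\sum_k\|\zeta_k\|^2_{\bar V_{I_k}^{-1}}\le20DL\gamma_\tau=20\sqrt L\,\psi_\tau.$$
Split $g_k=\zeta_k+\sum_{I_k}\xi_t-\sum_{I_k}M_t\varepsilon_t$, and apply Eqs. (9) and (10) with the epochs as blocks. This gives
$$\mathcal E\le1+3(20+6)\sqrt L\,\mathbb E\psi_\tau+\mathcal E/2.$$
The claim follows because $\sqrt L\,\psi_\tau\ge1$. ∎

## Appendix F. Proof of Theorem 5

**Regret.** By Lemma 1(c), $\Psi(n(T))\ge(\sum_j\mu_j)^{1/2}\ge\sqrt T$. Together with $\bar n\le2n$, this gives $\psi_T\le\sqrt2\,\Psi(n(T))$. Lemmas 2–4 now yield
$$\mathbb ER_T\le\big(4+\sqrt2\,(108+80)\big)\sqrt L\;\mathbb E\Psi(n(T))\le270\sqrt L\;\mathbb E\Psi(n(T)).$$

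**Communication cost.** Each rounded count changes $O(L)$ times, at a cost of $N$ messages each, for a total of $O(N^2L)$. Broadcasts cost at most $19NDL$ messages. The first upload of each client in each epoch accounts for at most $20NDL$ more.

For the remaining uploads, put two rounds in the same block if they have the same client and epoch, and that client did not upload between them. Each remaining upload carries exactly one block. By Eq. (8), at most $3N$ of them per epoch are caused by the trace test.

For the residual test, note that $\sqrt T\le\psi_t\le D\sqrt{2T}$. For $j\ge0$, let $\tau_j$ be the last $t\in\{0,\dots,T\}$ with $\psi_t<2^{j+1}\sqrt T$. Since $\psi_t$ is nondecreasing and $\mathcal G_t$-measurable, Lemma 4 applies to $\tau_j$. With Eqs. (9) and (10), it gives
$$\mathbb E\sum_I\Big\|\sum_{t\in I,\;t\le\tau_j}\rho_t\Big\|^2_{\bar V_I^{-1}}\le\Big(12+\frac{160}3\Big)\sqrt L\;2^{j+1}\sqrt T.$$
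An upload caused by this test while $2^j\sqrt T\le\psi_t<2^{j+1}\sqrt T$ contributes more than $2^j\sqrt T/(N^2D\sqrt L)$ to the sum. The expected number of such uploads is therefore at most $131N^2DL$. There are $O(\log(2D))$ relevant values of $j$. ∎

## Appendix G. Proof of Theorem 6

We first construct hypercubes of arms whose total width is $\Psi(p)$, but whose vertices reveal little information.

**Lemma 12 (Balanced hypercubes).** Let $E=\sum_iU_i$. There are an invertible map $\Gamma$ of $E$, disjoint finite index sets $J_i$, and for each $a\in J_i$ a unit vector $u_a\in\Gamma U_i$ and a width $w_a>0$, with the following property. Put
$$\pi_a=\frac{p_iw_a}{\Psi(p)}\ \ (a\in J_i),\qquad Q=\sum_a\pi_au_au_a^\top,\qquad\mathcal C_i=\Big\{\sum_{a\in J_i}\pm w_au_a\Big\}.$$
Then $\sum_a\pi_a=1$ and $\sum_ip_i\max_{x\in\mathcal C_i}x^\top Qx\le3$.

*Proof.* Every minimizer of $F_{p,\lambda}$ lies in $E$, since intersecting with $E$ preserves each $c_i$. By Lemma 1(b), $W_p(\lambda)=E$ for small $\lambda$.

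Let $\lambda_1>\dots>\lambda_r$ be the distinct positive slopes. Put $W_0=\{0\}$, $W_\ell=W_p(\lambda_\ell)$ and $E_\ell=W_\ell\cap W_{\ell-1}^\perp$. By continuity in $\lambda$, both $W_{\ell-1}$ and $W_\ell$ minimize $F_{p,\lambda_\ell}$.

Let $Z_{i\ell}=P_{E_\ell}(U_i\cap W_\ell)$. For $Y\subseteq E_\ell$, the map $P_{E_\ell}$ sends $U_i\cap(W_{\ell-1}+Y)$ onto $Z_{i\ell}\cap Y$, with kernel $U_i\cap W_{\ell-1}$. Hence
$$\lambda_\ell\dim Y-\sum_ip_i\dim(Z_{i\ell}\cap Y)=F_{p,\lambda_\ell}(W_{\ell-1}+Y)-F_{p,\lambda_\ell}(W_{\ell-1})\ge0,$$
with equality for $Y=E_\ell$. Lemma 11 gives an invertible map $\Gamma_\ell$ of $E_\ell$ with $\sum_ip_iP_{\Gamma_\ell Z_{i\ell}}\preceq2\lambda_\ell P_{E_\ell}$.

Let $(\bar u_a)_{a\in J_i}$ be the union over $\ell$ of orthonormal bases of $\Gamma_\ell Z_{i\ell}$. Give the vectors at level $\ell$ the width $w_a=\lambda_\ell^{-1/2}$. Then
$$\sum_ip_i\sum_{a\in J_i}w_a=\sum_\ell\sqrt{\lambda_\ell}\dim E_\ell=\Psi(p).$$
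Define $\bar Q$ and $\bar{\mathcal C}_i$ using $\bar u_a$ in place of $u_a$. We have $\bar Q\preceq\frac2{\Psi(p)}\sum_\ell\sqrt{\lambda_\ell}P_{E_\ell}$. So each $x\in\bar{\mathcal C}_i$ satisfies $x^\top\bar Qx\le\frac2{\Psi(p)}\sum_{a\in J_i}w_a$, and the required sum is at most $2$ for these vectors.

It remains to move them into $\Gamma U_i$, which we do by the standard degeneration of a filtered space to its graded pieces. For $a\in J_i$ at level $\ell$, choose $v_a\in U_i\cap W_\ell$ with $\Gamma_\ell P_{E_\ell}v_a=\bar u_a$. Put $\Gamma=\bigoplus_\ell\delta^{-\ell}\Gamma_\ell$ and $u_a=\Gamma v_a/\|\Gamma v_a\|$. As $\delta\downarrow0$, we have $\delta^\ell\Gamma v_a\to\bar u_a$, and so $u_a\to\bar u_a$. For small $\delta$ the required sum is at most $3$. ∎

**Reduction.** We prove both claims together. For the first, set $K=1$, $e=0$ and $U_i'=U_i$. For the second, set $K=\lfloor\frac14\log_2T\rfloor$, choose a unit vector $e\in\bigcap_iU_i$, and set $U_i'=U_i\cap e^\perp$. Let $h'$ and $\Psi'$ refer to the family $(U_i')$ with weights $p$.

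In the second case, trying $W'$ and $W'+\mathbb Re$ for a minimizer $W'$ gives $h_p(\lambda)\le h'(\lambda)+\min(\lambda,1)$. Thus $\Psi(p)\le\Psi'+1$. Every $U_i'$ is nonzero, so $\Psi'\ge1$ by Lemma 1(c). In both cases, $\Psi'\ge\Psi(p)/2$.

**The instance.** Apply Lemma 12 to $(U_i')$. Choose $z>0$ such that $z\|\Gamma^{-1}x\|\le\frac12$ for every $x\in\bigcup_i\mathcal C_i$. Divide time into $K$ phases of length $H=\lfloor T/K\rfloor$, offering only the zero arm in leftover rounds. For $k\in[K]$, put
$$z_k=z\,2^{k-K},\qquad\sigma_k=\frac1{z_k\sqrt{8H}},$$
and let $\sigma_{K+1}=0$.

Draw independent vectors $\vartheta_k\sim\mathcal N(0,(\sigma_k^2-\sigma_{k+1}^2)I)$ in $\sum_iU_i'$. Write $\vartheta_{<k}$ and $\vartheta_{\ge k}$ for their partial sums, so that $\vartheta_{\ge k}\sim\mathcal N(0,\sigma_k^2I)$. Set $\theta=e/2+\Gamma^\top\vartheta_{\ge1}$, and let the noise be standard Gaussian.

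In phase $k$, client $i$ is offered the arms
$$z_k\Gamma^{-1}x-2z_k(x^\top\vartheta_{<k})\,e,\qquad x\in\mathcal C_i.$$
They lie in $U_i$, and the arm indexed by $x$ has mean reward $z_kx^\top\vartheta_{\ge k}$. For now, extend the policy arbitrarily to inputs that violate the norm bounds.

**Regret in one phase.** For large $T$, with probability at least $1/2$, each client $i$ appears between $p_iH/2$ and $2p_iH$ times in every phase. Fix such an arrival sequence and the policy's random seed. Fix a phase $k$, and condition on $\vartheta_1,\dots,\vartheta_{k-1}$. This determines all arm sets through phase $k$.

Let $\tilde x_t\in\mathcal C_{i_t}$ index the arm played. Given the history through phase $k$, the vector $\vartheta_{\ge k}$ is Gaussian with precision matrix
$$\Lambda=\sigma_k^{-2}I+\sum_{j\le k}\ \sum_{t\in\text{phase }j}z_j^2\,\tilde x_t\tilde x_t^\top.$$
Since $\operatorname{tr}Q=1$, Lemma 12 gives
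$$\operatorname{tr}(Q\Lambda)\le\sigma_k^{-2}+6H\sum_{j\le k}z_j^2\le2\sigma_k^{-2}.$$

Let $X_a=u_a^\top\vartheta_{\ge k}$ have posterior mean $\hat X_a$ and posterior standard deviation $s_a$. Take expectations over the history and over an independent index $a\sim\pi$. Cauchy–Schwarz gives $s_a^{-2}\le u_a^\top\Lambda u_a$, so $\mathbb Es_a^{-2}\le2\sigma_k^{-2}$. Jensen's inequality and the law of total variance then give
$$\mathbb Es_a\ge\sigma_k/\sqrt2,\qquad\mathbb E\hat X_a^2=\sigma_k^2-\mathbb Es_a^2\le\sigma_k^2/2.$$
With $\zeta$ an independent standard Gaussian, a second use of Jensen's inequality yields
$$\mathbb E\big[|X_a|-|\hat X_a|\big]=2\,\mathbb E\big(s_a\zeta-|\hat X_a|\big)_+\ge\sqrt2\,\sigma_k\,\mathbb E(\zeta-1)_+\ge\sigma_k/9.$$

If $\epsilon_{t,a}$ are the signs of $\tilde x_t$, then $r_t=z_k\sum_{a\in J_{i_t}}w_a(|X_a|-\epsilon_{t,a}X_a)$ in phase $k$. The signs are determined by the history, so $\mathbb E[\epsilon_{t,a}X_a]\le\mathbb E|\hat X_a|$ for each $a$. The expected regret of the phase is therefore at least
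$$z_k\cdot\frac H2\cdot\Psi'\cdot\frac{\sigma_k}9\ge\frac{\Psi'\sqrt H}{51}.$$
Summing over phases and averaging over arrivals, the Bayes regret is at least $K\sqrt H\,\Psi(p)/204$. Also $K\sqrt H\ge\sqrt{KT/2}$.

**Norm bounds.** Let $Y=\sum_k\|\vartheta_k\|$. There are $\epsilon_0,C_0>0$, independent of $T$, such that $R_T\le C_0TY$ always, and Assumption 1 holds with $B=1$ whenever $Y\le\epsilon_0$. We have
$$(\mathbb EY^5)^{1/5}=O(K\sigma_1)=O(K^{3/2}T^{-1/4}).$$
So the event $Y>\epsilon_0$ contributes at most $C_0T\,\mathbb EY^5/\epsilon_0^4=o(1)$ to the Bayes regret. Hence some fixed value of $(\vartheta_k)$ satisfies Assumption 1 and forces expected regret at least $\Psi(p)\sqrt{KT}/300$ for large $T$. The two choices of $K$ give the two claims. ∎

## Appendix H. Proofs of Propositions 8 and 9

**Proposition 8.** For a subspace $W$, let $I(W)$ be the set of positions at which some vector of $W$ has its first nonzero entry. Gaussian elimination gives $|I(W)|=\dim W$, and clearly $I(U_i\cap W)\subseteq I(U_i)\cap I(W)$. Replacing $W$ by the coordinate subspace on $I(W)$ therefore does not increase $F_{n,\lambda}$. Minimizing one coordinate at a time gives $h_n(\lambda)=\sum_j\min(T_j,\lambda)$, and Lemma 1(c) identifies the slopes. ∎

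**Proposition 9.** The choices $W=\mathbb R^D$ and $W=\sum_{i:n_i>\lambda}U_i$ give the upper bound on $h_n$.

Conversely, for any $W$ and $s\in[d]$, let $I_s=\{i:\dim(U_i\cap W)\ge s\}$. Any $m$ of the $U_i$ are independent, so $\dim W$ is at least the sum of the $m$ largest values of $\dim(U_i\cap W)$. That sum equals $\sum_s\min(m,|I_s|)$. Hence
$$F_{n,\lambda}(W)\ge\sum_{s=1}^d\Big(\lambda\min(m,|I_s|)+\sum_{i\notin I_s}n_i\Big)\ge d\min\Big\{m\lambda,\sum_i\min(n_i,\lambda)\Big\}.$$

The condition defining $r$ holds at $m-1$, so $r<m$. Put $\bar\mu=\sum_{i>r}n_i/(m-r)$. By the choice of $r$, we have $n_i\le\bar\mu$ for $i>r$ and $n_i>\bar\mu$ for $i\le r$.

If $\lambda\le\bar\mu$, then $\sum_i\min(n_i,\lambda)\ge r\lambda+\sum_{i>r}n_i\lambda/\bar\mu=m\lambda$. If $\lambda>\bar\mu$, that sum equals $\sum_{i\le r}\min(n_i,\lambda)+(m-r)\bar\mu$, which is at most $m\lambda$. In both cases,
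$$h_n(\lambda)=d\Big(\sum_{i\le r}\min(n_i,\lambda)+(m-r)\min(\bar\mu,\lambda)\Big),$$
and Eq. (2) gives the formula for $\Psi$. ∎
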